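# Maximum Likelihood for Tensor Discriminant Analysis with Incomplete Tensors: An All-or-Nothing Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor normal models are often fitted to partially observed data by maximum likelihood, but the known conditions for the estimator to exist concern complete tensors. We ask how many entries can be missing before it ceases to exist. For every missingness pattern satisfying an explicit sample size condition, the likelihood has compact superlevel sets exactly when each mode has at least as many contrasts between completely observed fibers as its dimension. For independently missing entries, this yields a sharp threshold with a Gaussian critical window. The transition is all or nothing: under standard regularity conditions, with high probability, either the likelihood is unbounded or its global maximizer is unique and gives a rate-optimal classifier. The theory extends to small samples. For a single centered $k\times k\times k$ Gaussian tensor, the critical missing rate is $(\log k)/k$.

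**Keywords:** tensor classification; missing data; Kronecker covariance; maximum likelihood threshold; phase transition

## 1 Introduction

Kronecker covariance structure makes estimation possible from very few tensors. Each observation of size $d_1\times\cdots\times d_M$ supplies $d_{-m}=\prod_{l\ne m}d_l$ fibers along mode $m$. Accordingly, the complete-data maximum likelihood estimator (MLE) exists once the sample size $n$ is slightly above $\max_m d_m/d_{-m}$.

Chen, Han and Li (2024) study discriminant analysis in this model when entries are missing. They measure a sample by $n_0$, the smallest number of times that two entries of a common fiber are observed together. Citing the complete-data likelihood theory, they suggest that their moment estimators are positive definite when $n_0>d_m/d_{-m}$. This raises a question about the likelihood itself: *which incomplete samples have an MLE, and is $n_0$ the quantity that decides?*

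We show that the deciding quantity is a count of **complete fibers**. When it is too small, the likelihood can diverge however large $n_0$ is. When it reaches $d_m$ in every mode, all degenerations are excluded, including those involving several Kronecker factors at once. No tensor needs to be complete.

### 1.1 Our Contribution

*Theory.* We give an exact criterion for arbitrary patterns, under a sample size condition whose order cannot be improved in general (Theorem 4.1). We locate the threshold and its critical window for independent missingness (Theorem 4.2). We prove that the global MLE is unique and accurate whenever the criterion holds, even with equality, and that an accurate local maximizer survives beyond the threshold (Theorem 4.3). For known means, the criterion extends down to the order of the complete-data sample threshold (Theorem 5.1).

*Method.* The existence proof balances two counts. A dimension argument shows that a covariance matrix fitting the data has few small eigenvalues on the observed coordinates. Complete fibers force any such degeneration to create a large eigenvalue, and the Kronecker structure then creates many large eigenvalues. Their cost outweighs the gain.

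### 1.2 Related Work

For complete data, existence thresholds were obtained by Drton, Kuriki and Hoff (2021) and Derksen and Makam (2021) for matrices. Derksen, Makam and Walter (2022) settled all tensor orders, using the connection with invariant theory due to Améndola et al. (2021). Franks et al. (2026) proved error bounds for the MLE, and He and Cheng (2026) obtained them at the optimal sample size. These arguments use group invariance or geodesic convexity, both of which are generally lost when entries are deleted.

For incomplete matrices and tensors, likelihood algorithms were developed by Allen and Tibshirani (2010), with a penalty, and by Akdemir (2012), Glanz and Carvalho (2018), and Lu, Andrews and Browne (2026). We know of no earlier existence threshold or high-dimensional guarantee for the unpenalized global maximizer. The classification guarantees of Cai and Zhang (2019) and Chen, Han and Li (2024) concern moment estimators.

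The obstruction in Theorem 4.1(i) is familiar for vectors. With monotone missingness the likelihood factors into regressions (Anderson, 1957), and it diverges when one of them fits exactly. Our main task is to exclude the additional degenerations of a tensor model. Algebraic dimension arguments have precedents in the threshold theory of graphical models (Uhler, 2012). Our error analysis uses the error contrasts of Patterson and Thompson (1971) and likelihood-ratio bracketing as in Wong and Shen (1995).

### 1.3 Organization

Section 2 gives the model, and Section 3 defines the estimator and the fiber counts. Section 4 states the main results, which Section 5 extends to small samples. Section 6 evaluates them numerically, and Section 7 concludes. Proofs and technical lemmas are in the supplementary material.

## 2 Tensor Classification

### 2.1 Preliminaries

Let $M\ge2$ and $d_m\ge2$, and write
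$$d=\prod_m d_m,\qquad d_+=\sum_m d_m,\qquad P=\sum_m\frac{d_m(d_m+1)}2,\qquad J=P+2d .$$
A mode-$m$ *fiber* fixes all indices except the $m$th. A *slice* fixes one index. Let $\mathcal K$ be the set of matrices $\Sigma=\Sigma_M\otimes\cdots\otimes\Sigma_1$ with positive definite factors. It is closed in the positive definite cone.

Eigenvalues $\lambda_1\le\lambda_2\le\cdots$ are listed in increasing order, and $\kappa$ denotes the condition number. We write $a_\pm=\max(\pm a,0)$ and $\log_\pm a=(\log a)_\pm$, and identify tensors with their vectorizations.

### 2.2 Classification with Missing Entries

There are $n=n_1+n_2$ independent tensors, of which $n_k$ have label $k$ and law $N(\mathcal M_k,\Sigma_*)$, with $\Sigma_*\in\mathcal K$. Tensor $i$ is observed on a set $S_i$. The pattern $(S_i)$ is independent of the tensors, and we condition on it unless stated otherwise. Let $n_{\mathcal I}$ count the observations of entry $\mathcal I$, and put
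$$\nu=\min_{\mathcal I}n_{\mathcal I},\qquad N=\sum_i|S_i| .$$

Let $\mathcal D=\mathcal M_2-\mathcal M_1$, $\mathcal B=\Sigma_*^{-1}\mathcal D$ and $\Delta^2=\langle\mathcal B,\mathcal D\rangle$. With equal priors, the Bayes rule classifies a new complete tensor $\mathcal X$ by the sign of
$$s(\mathcal X)=\langle\mathcal X-(\mathcal M_1+\mathcal M_2)/2,\ \mathcal B\rangle .$$
The tensors $\mathcal B$ and $\mathcal D$ have the same Tucker rank. For a rank bound $\mathbf r=(r_1,\dots,r_M)$, put $\mathrm{DF}=\prod_m r_m+\sum_m d_mr_m$.

## 3 Likelihood-Based Tensor Discriminant Analysis

### 3.1 The Observed-Data Likelihood

Stack the observed entries into $x\in\mathbb R^N$. Its mean lies in a subspace $\mathcal L$ of dimension at most $2d$, and its covariance under $\Sigma$ is
$$V=V(\Sigma)=\bigoplus_i\Sigma_{S_iS_i}.$$
Let the columns of $L$ and $R$ be orthonormal bases of $\mathcal L$ and $\mathcal L^\perp$. Set $y=R^\top x$ and $\Gamma=R^\top VR$. After maximizing over the means, minus twice the log-likelihood is, up to a constant,
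$$f(\Sigma)=\log\det V+Q(\Sigma),\qquad Q(\Sigma)=y^\top\Gamma^{-1}y=\max_{0\ne v\perp\mathcal L}\frac{(v^\top x)^2}{v^\top Vv}. \tag{1}$$
Jacobi's identity for complementary minors gives
$$\log\det V=\log\det\Gamma+g(\Sigma),\qquad g(\Sigma)=-\log\det(L^\top V^{-1}L). \tag{2}$$

We call the likelihood *proper* if all sublevel sets of $f$ in $\mathcal K$ are compact. A proper likelihood has a maximizer.

Given $\hat\Sigma$, let $\hat{\mathcal M}_k$ be the corresponding maximizing means. Let $\tilde{\mathcal D}$ be a best Frobenius approximation to $\hat{\mathcal M}_2-\hat{\mathcal M}_1$ of Tucker rank at most $\mathbf r$. The classifier $\hat\delta$ uses the sign of
$$\hat s(\mathcal X)=\langle\mathcal X-(\hat{\mathcal M}_1+\hat{\mathcal M}_2)/2,\ \hat{\mathcal B}\rangle,\qquad \hat{\mathcal B}=\hat\Sigma^{-1}\tilde{\mathcal D}.$$

### 3.2 Fiber Contrasts

Fix a mode $m$ and a nonempty set $A\subseteq[d_m]$. For class $k$ and fiber position $t$, let $c=c_{kt}(A)$ count the tensors in which that fiber is observed on all of $A$. If $c\ge2$, choose $c-1$ orthonormal zero-sum vectors in $\mathbb R^c$ and use them to combine these fibers, restricted to $A$. We call the resulting vectors in $\mathbb R^A$ *contrasts*. Their number is
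$$F_m(A)=\sum_{k=1}^2\sum_{t=1}^{d_{-m}}\big(c_{kt}(A)-1\big)_+ .$$
In particular, $F_m=F_m([d_m])$ counts the contrasts between complete fibers.

## 4 Theoretical Results

**Theorem 4.1 (Existence criterion).** *Fix any pattern. For Lebesgue-almost every $x$, the following statements hold.*

*(i) If some mode-$m$ fiber is observed on all of $A$ and $F_m(A)<|A|$, the likelihood is unbounded.*

*(ii) If $F_m<d_m$ for some $m$, the likelihood is not proper.*

*(iii) If $F_m\ge d_m$ for all $m$ and*
$$\nu(N-J)>(M-1)\,n\,d_+J, \tag{3}$$
*the likelihood is proper.*

Thus, under (3), if every mode has at least one complete fiber, the MLE exists if and only if $F_m\ge d_m$ for all $m$. For fixed $M\ge3$, comparable dimensions and $\nu\asymp n$, condition (3) asks for $n\gtrsim d_+$. Consistent Tucker discriminant analysis at bounded separation already needs that many observations.

**Remark 1 (The order of (3) is necessary).** Let $M\ge3$, let all dimensions equal an even number $k$, and let $n_1=n_2\ge3$. Observe the first tensor completely. In each other tensor, delete the entries with $i_1\in B$ and $i_2\ne1$, where $B$ alternates between the two halves of $[k]$. Then $F_m\ge k$ for every $m$, and (3) holds once $n\ge C_Mk$.

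Set the mean of the first tensor's class equal to that tensor. Take
$$\Sigma_1=I-\frac{1-\tau}2\begin{pmatrix}I&I\\I&I\end{pmatrix},\qquad \Sigma_2=\operatorname{diag}(\tau^{-1},1,\dots,1),$$
with the other factors equal to the identity. As $\tau\downarrow0$, the quadratic term stays bounded, while
$$\log\det V=\tfrac12k^{M-1}(k-1-n)\log\tau+O(1).$$
The likelihood is therefore unbounded whenever $n\le k-2$.

Now suppose that entries are missing independently with probability $\epsilon$. With $p=1-\epsilon$,
$$h_m:=\mathbb EF_m=d_{-m}\sum_{k=1}^2\Big\{n_kp^{d_m}-1+(1-p^{d_m})^{n_k}\Big\}.$$

**Theorem 4.2 (Sharp threshold).** *Fix $M$ and $p_0\in(0,1)$. Let $\min_m d_m\to\infty$, with $p\ge p_0$ and*
$$np^2d\ge Md_+J. \tag{4}$$
*Put $z=\min_m(h_m-d_m)/\sqrt{d_m}$.*

*(i) If $z\to\infty$, the MLE exists with probability tending to one.*

*(ii) If $z\to-\infty$, the likelihood is unbounded with probability tending to one.*

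*(iii) If $M\ge3$, all dimensions are equal and $z\to z_0\in\mathbb R$, the probability that the MLE exists tends to $\Phi(z_0)^M$, where $\Phi$ is the standard normal distribution function.*

For $M\ge3$, equal dimensions and $n_1=n_2$, solving $h_1=d_1$ gives the critical rate
$$-\log(1-\epsilon_*)=\frac{\log(n/2)+(M/2-1)\log d_1+o(1)}{d_1}. \tag{5}$$
At any fixed positive missing rate, existence therefore requires exponentially many tensors in $d_1$.

**Remark 2 (Tucker constraints).** Restricting $\mathcal B$ to Tucker rank at most $\mathbf r$ does not change (5) to first order. If the likelihood is proper and each entry is seen in each class, the maximum over this closed submodel is attained. Conversely, the submodel contains $\mathcal B=0$, where the unboundedness argument applies with the classes pooled. Pooling asymptotically doubles $h_1$, which changes (5) by only $O(1/d_1)$.

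One might expect the MLE to deteriorate as $F_m$ approaches $d_m$. The next theorem rules this out. Let $\mathcal K'=\mathcal K$ if $F_m\ge d_m$ for all $m$. Otherwise let $\mathcal K'=\{\Sigma\in\mathcal K:N^{-1}I\preceq\Sigma\preceq NI\}$.

**Theorem 4.3 (Uniqueness and accuracy).** *Suppose that the spectrum of $\Sigma_*$ lies in $[C_0^{-1},C_0]$, that $n_0\ge\gamma n$, and that each entry is observed at least $\gamma n$ times in each class. There are constants $C_1,C$, depending only on $M,C_0,\gamma$, such that if*
$$nd\ge C_1d_+J\log N, \tag{6}$$
*the following hold with probability at least $1-C/N-Ce^{-d_+}$.*

*(i) The function $f$ has a unique minimizer $\hat\Sigma$ over $\mathcal K'$. It is a local minimizer over $\mathcal K$, and*
$$\|\hat\Sigma-\Sigma_*\|_F^2\le C\Big(\frac Pn+\frac d{n^2}\Big),\qquad \|\hat\Sigma-\Sigma_*\|_2^2\le C\alpha^2,\qquad \alpha^2:=\frac{d_+P}{nd}+\frac{d_+}{n^2}.$$

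*(ii) If the priors are equal, $\mathcal B$ has Tucker rank at most $\mathbf r$ and $C_0^{-1}\le\Delta\le C_0$, the excess misclassification risk of $\hat\delta$ is at most*
$$C\Big\{\frac{\mathrm{DF}}n+\alpha^2\Big(1+\frac Pn\Big)\Big\}.$$
*If also $\max_m d_m^3\le C_0d$, it is at most $C\,\mathrm{DF}/n$.*

The term $P/n$ is the optimal complete-data rate (He and Cheng, 2026). The term $d/n^2$ is also present with complete data, where fitting two means shrinks the covariance estimate by the factor $1-2/n$. The rate $\mathrm{DF}/n$ matches the minimax lower bound of Chen, Han and Li (2024).

**Remark 3 (All or nothing).** In the setting of Theorem 4.2 with $n_1\asymp n_2$, the coverage assumptions of Theorem 4.3 hold with probability tending to one. Assume also (6) and the bounds on the spectrum. Then, with probability tending to one, either the likelihood is unbounded or its unique global maximizer satisfies the bounds above. This includes the critical window. In the unbounded case, a local maximizer still satisfies the same bounds.

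## 5 Extensions

Fewer tensors suffice when the missing fraction is small. We also consider the *centered model*, in which the mean is known to be zero. There $\mathcal L=\{0\}$, the fibers themselves serve as contrasts, and $F_m(A)$ counts all fibers observed on $A$. Parts (i) and (ii) of Theorem 4.1 remain valid.

Define $n'$ *working tensors* as follows. In the centered model, use the original tensors and put $\chi=0$. In the two-class model, pair tensors within each class and put $\chi=2$. The working tensors are then the $n'=\lfloor n_1/2\rfloor+\lfloor n_2/2\rfloor$ differences, divided by $\sqrt2$ and observed where both members are observed. Let $\bar\epsilon$ be the overall missing fraction of the working tensors.

**Theorem 5.1 (Small samples).** *Suppose that every slice, pooled over the working tensors, has missing fraction at most $1/(4M)$, and that*
$$n'd\ge12M\,(1+2M\bar\epsilon d_+)\Big(\sum_m d_m^2+\chi d\Big). \tag{7}$$
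*For almost every $x$, the likelihood is proper if and only if $F_m\ge d_m$ for all $m$.*

**Corollary 5.2.** *Fix $M$, let all dimensions equal $k\to\infty$, and let entries be missing independently with probability $\epsilon\le1-p_0$. Let $C_M$ be sufficiently large.*

*(i) In the centered model, suppose that $\varrho=nk^{M-2}\ge C_M$ and $\log n=o(k)$. Fix $\delta\in(0,1)$. With probability tending to one, the MLE exists if $\epsilon\le(1-\delta)(\log\varrho)/k$, and the likelihood is unbounded if $\epsilon\ge(1+\delta)(\log\varrho)/k$.*

*(ii) In the two-class model with $M\ge3$, Theorem 4.2 holds with (4) replaced by $n\ge C_M\log k$.*

Taking $n=1$ and $M=3$ in (i) gives the single-tensor threshold $(\log k)/k$.

The existence results use only that the data have a Lebesgue density. They therefore also describe the Gaussian likelihood fitted to tensor $t$ or Laplace data.

## 6 Numerical Illustration

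One simulation design of Chen, Han and Li (2024) has $40\times40\times40$ tensors and $n_1=n_2=600$. For it, $h_m=40$ at $\epsilon_*\approx0.186$. The table treats their four positive missing rates. Its entries are calculated from the formulas above, not simulated.

| $\epsilon$ | Size of $A$ | Expected fibers observed on $A$ | $\mathbb EF_m(A)$ | With probability above $0.99$ |
|---|---|---|---|---|
| 0.15 | 40 | 2884 | 983 | MLE exists |
| 0.30 | 30 | 43.3 | below 0.30 | likelihood unbounded |
| 0.50 | 16 | 29.3 | below 0.14 | likelihood unbounded |
| 0.70 | 9 | 37.8 | below 0.23 | likelihood unbounded |

The last column follows from Theorem 4.1 and Chebyshev's inequality with the variance bound (10) below. In the first row, Hoeffding's inequality gives $\nu\ge900$ except with probability below $10^{-5}$, and this implies (3).

At $\epsilon=0.3$, about 54 million entries are observed and the covariance has fewer than 2,500 parameters, yet the likelihood has no maximum.

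## 7 Conclusion

Complete fibers govern the existence of the MLE for incomplete tensors. Under the conditions of Theorem 4.3, the minimum number of fiber contrasts already gives the full rate of convergence. Beyond the threshold, a likelihood method must rely on a constraint, a penalty or a local solution.

Our results do not show that a particular algorithm finds the maximizer or the best Tucker approximation. For a fixed pattern with no complete fiber in some mode, they establish non-properness but give only a sufficient condition for unboundedness.

# Supplementary Material

## A Proofs of the Main Theorems

For $\Sigma\in\mathcal K$, let $Z_1,\dots,Z_M$ be independent, with $Z_m$ uniform on the log-eigenvalues of $\Sigma_m$, counted with multiplicity. Then $Z=\sum_m Z_m$ is uniform on the log-eigenvalues of $\Sigma$. Put
$$H=\log\lambda_{\max}(\Sigma),\qquad \zeta_\pm=\mathbb EZ_\pm .$$

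### A.1 Proof of Theorem 4.1

**Step I. Too few contrasts.** Suppose $F_m(A)<|A|$. The entries of the contrasts are linearly independent functionals of $x$. For almost every $x$, the span of the contrasts therefore contains no coordinate vector of $\mathbb R^A$. Hence some unit vector $w$, with support exactly $A$, is orthogonal to every contrast.

Within each class and position, all fibers observed on $A$ now have the same inner product with $w$. Choose the means so that their residuals are orthogonal to $w$. Take $\Sigma_m=I-(1-\tau)ww^\top$, with the other factors equal to the identity, and let $\tau\downarrow0$.

The matrix $V$ is block diagonal over mode-$m$ fibers. A fiber observed on a set $B\supseteq A$ contributes $\log\tau+O(1)$. If $B\not\supseteq A$, its covariance has smallest eigenvalue at least $1-\|w_B\|^2>0$, so it contributes $O(1)$. This proves (i).

For $A=[d_m]$, the path leaves every compact subset of $\mathcal K$ while $f$ stays bounded above. This proves (ii).

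**Step II. Normalization.** Assume the conditions of (iii). Condition (3) gives $N>J$, so $\dim\mathcal L^\perp>P$. By Lemmas B.1 and B.2, for almost every $x$ there is $c_0>0$ such that, throughout $\mathcal K$,
$$Q(\Sigma)\lambda_{P+1}(\Gamma)\ge c_0,\qquad Q(\Sigma)e^H\ge c_0\max_m\kappa(\Sigma_m).$$
Every point of $\mathcal K$ has the form $t\Sigma$ with $Q(\Sigma)=c_0$, and
$$f(t\Sigma)=N\log t+c_0/t+\log\det V(\Sigma). \tag{8}$$
For such a normalized $\Sigma$, we have $\kappa(\Sigma_m)\le e^H$ for all $m$. Consequently
$$H\ge0,\qquad \lambda_{\min}(\Sigma)=e^H\prod_m\kappa(\Sigma_m)^{-1}\ge e^{-(M-1)H}. \tag{9}$$

**Step III. Comparing the two ends of the spectrum.** Since $\lambda_{P+1}(\Gamma)\ge1$, Cauchy interlacing shows that at most $J$ eigenvalues of $V$ are below one. By (9),
$$\operatorname{tr}\log_-V\le J(M-1)H .$$
Each block of $V$ has at most as many eigenvalues in $[1,\infty)$ as $\Sigma$ has. Thus
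$$\mathbb P(Z\ge0)\ge\rho:=\frac{N-J}{nd},$$
and Lemma B.3 gives $\zeta_+\ge\rho H/d_+$. Using $\log a\ge\log(1+a)-\log_-a-\log2$ and Lemma B.4, we obtain
$$\log\det V\ge\nu d\zeta_+-J(M-1)H-N\log2\ge\Big(\frac{\nu\rho d}{d_+}-J(M-1)\Big)H-N\log2 .$$
The coefficient of $H$ is positive by (3). By (8), both $H$ and $|\log t|$ are bounded on each sublevel set. By (9), that set is compact. ∎

### A.2 Proof of Theorem 4.2

**Step I. Reduction to the fiber counts.** Condition (4) gives $np\ge2Md_+\gg\log d$ and $J=o(npd)$. Chernoff's inequality gives $\nu=(1+o_{\mathbb P}(1))np$. Since $N\ge\nu d$, condition (3) holds with probability tending to one. The likelihood is then proper if $F_m\ge d_m$ for all $m$.

We next show that, with probability tending to one, $F_m<d_m$ implies unboundedness. The number of fibers observed on $[a]$ is binomial with mean $\mu(a)=nd_{-m}p^a$. Put $\ell=\sqrt{\log d_{-m}}$.

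If $\mu(d_m)\ge\ell$, a complete fiber exists with probability tending to one, and Theorem 4.1(i) applies. Otherwise, let $a<d_m$ be the largest integer with $\mu(a)\ge\ell$. Then $\mu(a)<\ell/p_0$. Also $d_{-m}p_0^{a+1}<\ell$, so $a\gtrsim\ell^2$. With probability tending to one, between $1$ and $a-1$ fibers are observed on $[a]$. Theorem 4.1(i) then applies with $A=[a]$.

This unboundedness argument does not use (4), and it is also valid in the centered model.

**Step II. Concentration.** For any $A$, the count $F_m(A)$ is a sum of independent variables $\xi=(c-1)_+$ with $c$ binomial. The Efron–Stein inequality gives
$$\operatorname{Var}\xi\le\mathbb E[c\,\mathbf 1\{c\ge2\}]\le2\mathbb E\xi .$$
Therefore
$$\operatorname{Var}F_m(A)\le2\,\mathbb EF_m(A). \tag{10}$$
Chebyshev's inequality proves (i) and (ii).

**Step III. The critical window.** Put $q=p^{d_1}$. Since $h_1\sim d_1=o(d_{-1})$, we have $nq\to0$ and $(nq)^2\asymp d_1^{2-M}$. The first three moments of each nonzero summand $\xi$ are all asymptotic to $\binom{n_k}2q^2$. By Lyapunov's theorem, each $(F_m-h_m)/\sqrt{d_1}$ is asymptotically standard normal.

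Summands from two different modes are independent unless they belong to the same class and their fibers cross. There are $2d$ such pairs. Given the observation indicators at the crossing entry, the two summands are independent. Changing one of these indicators changes either conditional mean by at most $n(q/p)^2$. Efron–Stein and Cauchy–Schwarz give
$$\operatorname{Cov}(F_m,F_l)\le2d\,n^3(q/p)^4\lesssim d_1^{4-M}/n=o(d_1).$$

The $F_m$ are increasing functions of independent variables, and hence are associated. For associated variables with finite variances, Newman's (1980) inequality states that
$$\Big|\mathbb Ee^{i\sum_m t_mF_m}-\prod_m\mathbb Ee^{it_mF_m}\Big|\le\sum_{m<l}|t_mt_l|\operatorname{Cov}(F_m,F_l).$$
The standardized counts are therefore asymptotically independent. Step I now gives (iii). ∎

### A.3 Proof of Theorem 4.3

Constants $c,C$ depend only on $M,C_0,\gamma$. For large $C_1$, condition (6) implies (3). A minimizer over $\mathcal K'$ therefore exists, by Theorem 4.1 or by compactness.

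Let $\mathcal E$ be the space of Kronecker sums $E=\sum_m I\otimes\cdots\otimes E_m\otimes\cdots\otimes I$ with symmetric $E_m$. Its dimension is at most $P$, and
$$\Sigma(E)=\Sigma_*^{1/2}e^E\Sigma_*^{1/2}$$
parametrizes $\mathcal K$ bijectively. Put
$$|E|=\sqrt{2d_+/d}\,\|E\|_F,\qquad \Lambda=nd/d_+ .$$
Decompose $E$ into a scalar part $aI$ and traceless mode parts $E_m^0$. Then $\|E\|_F^2=da^2+\sum_m d_{-m}\|E_m^0\|_F^2$, so Cauchy–Schwarz gives $\|E\|_2\le|E|$.

Stars denote values at $\Sigma_*$. For positive definite matrices, define
$$b(W,W_*)=\sum_j\psi\big(\lambda_j(W_*^{-1}W)\big),\qquad \psi(a)=\log\cosh\big(\tfrac12\log a\big).$$

**Step I. A uniform likelihood inequality.** By (2), $f_0=f-g$ is minus twice the log-likelihood of $y$. The Gaussian Hellinger affinity gives, for fixed $\Sigma$,
$$\mathbb E\exp\{-(f_0(\Sigma)-f_0(\Sigma_*))/4\}=e^{-b(\Gamma,\Gamma_*)/2}.$$
By Markov's inequality, $f_0(\Sigma)-f_0(\Sigma_*)\ge2b(\Gamma,\Gamma_*)-4t$ except with probability $e^{-t}$.

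For each integer $j\ge1$, take a spectral-norm net of $\{E\in\mathcal E:\|E\|_2\le j\}$ with mesh $e^{-2j}/(2N)$ and log-cardinality at most $CP(j+\log N)$. If $E'$ is the net point nearest to $E$, then $\|e^E-e^{E'}\|_2\le e^{-j}/(2N)$. Hence $\Sigma'=(1+1/N)\Sigma(E')$ satisfies
$$\Sigma(E)\preceq\Sigma'\preceq(1+2/N)\Sigma(E).$$
It follows that $f_0(\Sigma(E))\ge f_0(\Sigma')-2$, and that the two values of $b$ differ by at most one. A union bound over all the nets shows that, with probability at least $1-1/N$, every $E$ satisfies
$$f_0(\Sigma)-f_0(\Sigma_*)\ge2b(\Gamma,\Gamma_*)-CP(\|E\|_2+\log N).$$

Since $e^{-\|E\|_2}V_*\preceq V\preceq e^{\|E\|_2}V_*$, we have $|g(\Sigma)-g(\Sigma_*)|\le2d\|E\|_2$. Interlacing of generalized eigenvalues, applied separately above and below one, gives $b(\Gamma,\Gamma_*)\ge b(V,V_*)-2d\|E\|_2$. Thus
$$f(\Sigma)-f(\Sigma_*)\ge2b(V,V_*)-CJ(\|E\|_2+\log N). \tag{11}$$

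**Step II. Every minimizer is near the truth.** We claim that, with probability at least $1-C/N$, every minimizer satisfies
$$\|E\|_2\le C(H_++\log N). \tag{12}$$
This is immediate if $\mathcal K'\ne\mathcal K$. Otherwise, optimality under rescaling gives $Q=N$. Lemma B.2 then gives $\kappa(\Sigma_m)\le N^7e^H$ for every $m$. Hence $\log\lambda_{\min}(\Sigma)\ge-(M-1)H-7M\log N$, which proves (12).

Combining (11), (12) and Lemma B.5, every minimizer satisfies
$$c\Lambda\max(1,H)\min(1,|E|^2)\le CJ(H_++\log N).$$
For any fixed $\omega\in(0,1)$, condition (6) with large $C_1$ therefore forces $|E|\le\omega$.

**Step III. Local strong convexity.** Dots denote derivatives in a direction $U\in\mathcal E$ with $|U|=1$. On $|E|\le1$, the matrices $V$, $\Gamma$ and $\Omega=\Gamma^{-1}$ have spectra in $[c,C]$. By the power series of the exponential, their derivatives of orders one to three in unit directions have spectral norm at most $C$ and Frobenius norm at most $C\sqrt\Lambda$.

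Take the columns of $L$ to be the normalized indicators of the pairs (class, entry). The block of $LL^\top$ belonging to one tensor is diagonal, with entries at most $1/(\gamma n)$. So every matrix $W$ that is block diagonal over tensors satisfies
$$\|L^\top W\|_F^2\le\|W\|_F^2/(\gamma n). \tag{13}$$

Apply (15) of Lemma B.5 to $E=tU$ and let $t\to0$. This gives $\|\dot V\|_F^2\ge c\Lambda$ at zero. By the derivative bounds, the same holds on $|E|\le\omega$ for small $\omega$. By (13),
$$\|\dot\Gamma\|_F^2\ge\|\dot V\|_F^2-2\|L^\top\dot V\|_F^2\ge c\Lambda .$$
Differentiating twice gives
$$\ddot f=\|\Gamma^{-1/2}\dot\Gamma\Gamma^{-1/2}\|_F^2+\operatorname{tr}\{\ddot\Omega(\Gamma_*-\Gamma)\}+\operatorname{tr}\{\ddot\Omega(yy^\top-\Gamma_*)\}+\ddot g .$$
The first term is at least $c\Lambda$. The second has absolute value at most $C\omega\Lambda$, and $|\ddot g|\le Cd$.

For the third term, the Hanson–Wright inequality gives, for fixed symmetric $W$ and with probability at least $1-2e^{-t}$,
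$$|\operatorname{tr}\{W(yy^\top-\Gamma_*)\}|\le C(\|W\|_F\sqrt t+\|W\|_2t). \tag{14}$$
Apply this on a $1/N$-net of the pairs $(E,U)$, which has at most $(3N)^{2P}$ points. The discretization error is at most $C$ when $\|y\|^2\le CN$. Hence, with probability at least $1-C/N$, the third term is uniformly bounded in absolute value by
$$C\big(\sqrt{\Lambda P\log N}+P\log N\big).$$

Choose $\omega$ small and then $C_1$ large. We obtain $\ddot f\ge c\Lambda$ on the ball $|E|\le\omega$. This ball lies in the interior of $\mathcal K'$ and contains all minimizers. The minimizer $\hat E$ is therefore unique.

**Step IV. Covariance error.** At zero,
$$\dot f=\operatorname{tr}\{\dot\Omega(yy^\top-\Gamma_*)\}+\dot g .$$
The first term is linear in $U$. By (14) and a $1/2$-net, its supremum is at most $C\sqrt{\Lambda P}$ with probability at least $1-2e^{-P}$. By (13),
$$|\dot g|\le C\sqrt d\,\|L^\top V^{-1}\dot VV^{-1}\|_F\le C\sqrt{d\Lambda/n}.$$
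Strong convexity and $f(\hat\Sigma)\le f(\Sigma_*)$ now give $|\hat E|^2\le C(P+d/n)/\Lambda=C\alpha^2$. Both bounds in (i) follow.

**Step V. Classification.** Let $\mathcal T$ be the set of tensors of norm at most one and Tucker rank at most $2\mathbf r$. Covering the core and the loadings separately gives a $t$-net of size at most $(C/t)^{C\,\mathrm{DF}}$.

For fixed $E$, the generalized least squares error in $\mathcal M_k$ is $G_k(E)(x-\mathbb Ex)$. Here $G_k(E)$ consists of the class-$k$ rows of $(L^\top V^{-1}L)^{-1}L^\top V^{-1}$, divided by the square roots of the corresponding observation counts. On $|E|\le1$, its spectral norm and its Lipschitz constant are at most $C/\sqrt n$.

Apply Dudley's entropy bound and Gaussian concentration on $\mathcal T\times\{|E|\le C\alpha\}$. With probability at least $1-2e^{-\mathrm{DF}}$, together with the preceding events,
$$\eta:=\max_k\sup_{\mathcal A\in\mathcal T}\langle\mathcal A,\hat{\mathcal M}_k-\mathcal M_k\rangle\le C\sqrt{(\mathrm{DF}+\alpha^2P)/n}.$$

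Put $\beta=\eta+\alpha$. We may assume that $\beta$ is below a small constant, since otherwise the risk bound is trivial. The definition of $\tilde{\mathcal D}$ gives $\|\tilde{\mathcal D}-\mathcal D\|_F\le4\eta$, so $\|\hat{\mathcal B}-\mathcal B\|_F\le C\beta$. Because $\hat{\mathcal B}$ has Tucker rank at most $\mathbf r$, its inner product with either mean error is at most $C\eta$ in absolute value. Thus, given the training data, $\mathbb E(\hat s-s)^2\le C\beta^2$ in each class.

Within a class, Gaussian regression gives $\hat s-s=as+W$, where $W$ is independent of $s$, $|a|\le C\beta\le1/2$ and $\mathbb EW^2\le C\beta^2$. If the two rules disagree, then $|s|\le2|W|$. The excess risk is the expectation of $|\tanh(s/2)|$ on the disagreement event, and $s$ has density at most $1/(\sqrt{2\pi}\Delta)$ in each class. The excess risk is therefore at most $C\beta^2$.

Finally, (6) gives $n\ge d_+$. If $\max_m d_m^3\le C_0d$, then $\alpha^2\le C/n$ and $P/n\le d_+\le\mathrm{DF}$. This proves the last assertion. ∎

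### A.4 Proof of Theorem 5.1

Necessity is Theorem 4.1(ii). For sufficiency, put $P_2=\sum_m d_m^2$. Let $V'$ be the observed covariance of the working tensors. It is a compression of $\Gamma$ of dimension $(1-\bar\epsilon)n'd>P_2$.

For integers $0\le u_m\le d_m$, consider the matrices $\bigotimes_m(I+W_m)\in\mathcal K$ with $\operatorname{rank}W_m\le u_m$. They form a semialgebraic family of dimension at most $\sum_m d_mu_m\le P_2$. Choose one $c_0>0$ that works in Lemma B.1 for all these finitely many families, and that satisfies $c_0\le\min_m\sigma_m$ in Lemma B.2.

Normalize $Q(\Sigma)=c_0$, so that (8) and (9) hold. At most $P_2$ eigenvalues of $\Gamma$, and hence of $V'$, are below one. Therefore
$$\mathbb P(Z\ge0)\ge1-\bar\epsilon-\frac{P_2}{n'd}\ge\frac12,$$
and Lemma B.3 gives $H\le2d_+\zeta_+$.

**Step I. Small eigenvalues.** Let $a_m$ be a median of $Z_m$. For $t>0$, let $u_m(t)$ count the log-eigenvalues of $\Sigma_m$ farther than $t/(2M)$ from $a_m$. Raise all the others to $a_m+t/(2M)$.

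The resulting $\Sigma'$ satisfies $\Sigma\preceq\Sigma'\preceq e^t\Sigma$, and it is a multiple of a member of the family indexed by $(u_m(t))$. Since $Q(\Sigma')\le c_0$, Lemma B.1 gives
$$\#\{j:\lambda_j(\Gamma)<e^{-t}\}\le\sum_m d_mu_m(t).$$
By independence and the minimizing property of a median, $\mathbb E|Z_m-a_m|\le\mathbb E|Z|$. Integrating over $t$ yields $\operatorname{tr}\log_-\Gamma\le2MP_2(\zeta_++\zeta_-)$. Hence
$$G:=\operatorname{tr}\log_-\Gamma+\chi d\zeta_-\le2M(P_2+\chi d)(\zeta_++\zeta_-).$$
Interlacing and (9) also give
$$n'd\zeta_-\le\operatorname{tr}\log_-V'+\bar\epsilon n'd(M-1)H\le G+2M\bar\epsilon d_+n'd\zeta_+ .$$
Substituting and using (7), we find $G\le n'd\zeta_+/6+G/6$. Thus $G\le n'd\zeta_+/5$.

**Step II. Large eigenvalues.** By Lemma B.3,
$$\log_+\Sigma\preceq2\sum_m I\otimes\cdots\otimes Y_m(\log\Sigma_m)\otimes\cdots\otimes I .$$
The $m$th summand has trace $d\zeta_+$, and its diagonal is nonnegative and constant on mode-$m$ slices. By the slice condition, summing the diagonal of the right side over all missing entries of the working tensors gives at most $n'd\zeta_+/2$. Interlacing and Lemma B.4 yield
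$$\log\det(I+\Gamma)\ge\log\det(I+V')\ge n'd\zeta_+/2 .$$

**Step III. The means.** In the centered model, $g=0$. In the two-class model, let $O_k$ be the set of entries observed in class $k$. For each tensor of that class, $\Sigma_{S_iS_i}^{-1}$, padded with zeros, is at most $\Sigma_{O_kO_k}^{-1}$. The class-$k$ block of $L^\top V^{-1}L$ therefore has log-determinant at most
$$d\log n-\log\det\Sigma_{O_kO_k}\le d\log n+d\zeta_- .$$
In both models, then, $g\ge-\chi d\zeta_--2d\log n$. Combining the three steps with (2) gives
$$\log\det V\ge\tfrac3{10}n'd\zeta_+-N\log2-2d\log n .$$
Since $\zeta_+\ge H/(2d_+)$, properness follows from (8) and (9). ∎

### A.5 Proof of Corollary 5.2

(i) Here $F_m\sim\operatorname{Bin}(\varrho k,(1-\epsilon)^k)$. Above the stated threshold, its mean is at most $k\varrho^{-\delta}$. So $F_m<k$ with probability tending to one, and Step I of A.2 gives unboundedness.

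Below the threshold, $\epsilon\to0$ and the mean is eventually at least $k\varrho^{\delta/2}$. Binomial tail bounds show that, with probability tending to one, all $F_m\ge k$, all $Mk$ slices satisfy the condition of Theorem 5.1, and $\bar\epsilon\le(\log\varrho)/k$. Condition (7) then follows from $\varrho\ge12M^2(1+2M^2\log\varrho)$, which holds for $\varrho\ge C_M$.

(ii) In A.2, condition (4) served only to ensure that $n\to\infty$ and that $\min_m F_m\ge k$ implies properness with probability tending to one. If $n>k^2$, then (4) holds for large $k$, so assume $n\le k^2$.

If $\epsilon>(M+2)(\log k)/k$, the expected number of complete fibers tends to zero, and the implication is vacuous. Otherwise the working tensors have independent missing entries at rate at most $2\epsilon$. With probability tending to one, the slice condition holds and $\bar\epsilon d_+=O(\log k)$. Since $P_2+2d\le3d$ for large $k$, condition (7) holds when $n\ge C_M\log k$. ∎

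## B Technical Lemmas

The first lemma limits the number of small eigenvalues compatible with generic data.

**Lemma B.1.** *Let $\mathcal F\subseteq\mathcal K$ be semialgebraic of dimension at most $u<\dim\mathcal L^\perp$. For almost every $x$, there is $c_0>0$ such that $Q(\Sigma)\lambda_{u+1}(\Gamma(\Sigma))\ge c_0$ for all positive multiples $\Sigma$ of members of $\mathcal F$.*

*Proof.* We use three standard facts (van den Dries, 1998, Chapters 4 and 6). A semialgebraic family of nonempty sets has a semialgebraic selection. Semialgebraic images and closures do not increase dimension. A family of $j$-dimensional sets over a base of dimension at most $u$ has dimension at most $u+j$.

For $\Sigma\in\mathcal F$, select semialgebraically an orthogonal projection $\Pi$ of rank $u+1$ with $\Pi\Gamma\Pi\preceq\lambda_{u+1}(\Gamma)\Pi$. The closure $\mathcal W$ of the selected projections is compact and has dimension at most $u$. Hence $\bigcup_{\Pi\in\mathcal W}\ker\Pi$ has dimension at most $\dim\mathcal L^\perp-1$, and is a null set.

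For $y$ outside this set, $c_0=\min_{\Pi\in\mathcal W}\|\Pi y\|^2>0$. Taking $v=R\Pi y$ in (1) proves the inequality on $\mathcal F$. Its left side is invariant under rescaling. ∎

Complete fibers control the condition number of each factor.

**Lemma B.2.** *Suppose $F_m\ge d_m$. Let $X_m$ be a square matrix whose columns are $d_m$ of the complete-fiber contrasts, and put $\sigma_m=\lambda_{\min}(X_mX_m^\top)/d_m$. Then $\sigma_m>0$ for almost every $x$, and*
$$Q(\Sigma)e^H\ge\sigma_m\,\kappa(\Sigma_m)\qquad(\Sigma\in\mathcal K).$$
*For Gaussian data with $\Sigma_*\succeq C_0^{-1}I$, we have $\mathbb P(\sigma_m<N^{-6})\le\sqrt{C_0}/N$.*

*Proof.* The entries of $X_m$ are functionals of $x$ with orthonormal coefficient vectors in $\mathcal L^\perp$. So $X_m$ is invertible almost everywhere.

Let $w$ be a unit eigenvector for the smallest eigenvalue of $\Sigma_m$. Some column $\xi$ satisfies $(w^\top\xi)^2\ge\sigma_m$. Write $w^\top\xi=v^\top x$, where $v\perp\mathcal L$. If this contrast is at position $t$, then
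$$v^\top Vv=\lambda_{\min}(\Sigma_m)\prod_{l\ne m}(\Sigma_l)_{t_lt_l}\le e^H/\kappa(\Sigma_m).$$
The inequality follows from (1).

In the Gaussian case, each column has conditional covariance at least $C_0^{-1}I$ given the others. Its distance from their span is therefore below $N^{-2}$ with probability at most $\sqrt{C_0}N^{-2}$. The smallest singular value of $X_m$ is at least $d_m^{-1/2}$ times the smallest such distance. A union bound and $d_m\le N$ finish the proof. ∎

The next lemma shows that one large eigenvalue of a Kronecker product forces many.

**Lemma B.3.** *Let $Y_m(a)=\mathbb E(a+Z-Z_m)_+$. For all real $z_1,\dots,z_M$,*
$$\mathbb P(Z\ge0)\Big(\sum_m z_m\Big)_+\le\sum_m Y_m(z_m).$$
*Moreover, $\mathbb P(Z\ge0)H\le d_+\zeta_+$. If $H>0$ and $t=H/(2M)$, then $\mathbb P(Z\ge-t)\le d_+\mathbb P(Z\ge t)$.*

*Proof.* We have
$$\sum_m(z_m+Z-Z_m)=\sum_m z_m+(M-1)Z .$$
Taking positive parts and integrating over $\{Z\ge0\}$ proves the first claim.

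Now let $z_m$ be the largest value of $Z_m$, which has probability at least $1/d_m$. Then $\sum_m z_m=H$ and $Y_m(z_m)\le d_m\zeta_+$, proving the second claim.

On $\{Z\ge-t\}$, the displayed sum is at least $Mt$, so one of its terms is at least $t$. For the $m$th term, this has probability at most $d_m\mathbb P(Z\ge t)$. Sum over $m$. ∎

**Lemma B.4.** *For every index set $S$,*
$$\log\det(I+\Sigma_{SS})\ge\sum_{\mathcal I\in S}(\log_+\Sigma)_{\mathcal I\mathcal I}.$$

*Proof.* Let $v_j$ be an orthonormal eigenbasis of $\Sigma_{SS}$, padded with zeros. Jensen's inequality gives $\log(1+v_j^\top\Sigma v_j)\ge v_j^\top\log(I+\Sigma)v_j$. Sum over $j$ and use $\log(I+\Sigma)\succeq\log_+\Sigma$. ∎

The last lemma separates every other covariance matrix from the truth.

**Lemma B.5.** *Under the assumptions of Theorem 4.3, in the notation of A.3, every $E\in\mathcal E$ satisfies*
$$\|V-V_*\|_F^2\ge c\Lambda\min(1,|E|^2), \tag{15}$$
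$$b(V,V_*)\ge c\Lambda\max(1,H)\min(1,|E|^2). \tag{16}$$

*Proof.* Let $T_m$ be the average of the $d_{-m}$ mode-$m$ fiber covariance matrices of $\Sigma$, and let $\bar\sigma=\operatorname{tr}\Sigma/d=\operatorname{tr}T_m/d_m$. Then
$$\Sigma=\bar\sigma^{1-M}\,T_M\otimes\cdots\otimes T_1 .$$
Write $\|V-V_*\|_F^2=\theta^2\Lambda$. Since $n_0\ge\gamma n$, Jensen's inequality gives $\theta^2\Lambda\ge\gamma nd_{-m}\|T_m-T_{m*}\|_F^2$. Hence
$$\|T_m-T_{m*}\|_F\le C\theta\sqrt{d_m/d_+},\qquad |\bar\sigma-\bar\sigma_*|\le C\theta/\sqrt{d_+}.$$
If $\theta$ is below a small constant, telescoping the product gives
$$\|\Sigma-\Sigma_*\|_2\le C\theta,\qquad \|\Sigma-\Sigma_*\|_F\le C\theta\sqrt{d/d_+}.$$
Taking logarithms yields $|E|\le C\theta$. This proves (15).

Fix a large constant $H_0$. If $H\le H_0$, the eigenvalues of $V_*^{-1}V$ are bounded above, and $\psi(a)\ge c(a-1)^2$ on their range. So (16) follows from (15).

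Suppose $H>H_0$, and put $t=H/(2M)$. The ordered eigenvalues of $V$ and $V_*^{-1}V$ agree within a factor $C_0$. For large $H_0$, each eigenvalue of $V$ that is below $e^{-t}$, or at least $\gamma e^t/2$, contributes at least $t/4$ to $b$. If at least $N/2$ eigenvalues are below $e^{-t}$, then (16) follows.

Otherwise, interlacing gives $\mathbb P(Z\ge-t)\ge N/(2nd)\ge\gamma/2$. By Lemma B.3, the spectral projection $\Pi$ of $\Sigma$ for $[e^t,\infty)$ has rank $u\ge\gamma d/(2d_+)$.

The matrix $W=\bigoplus_i\Pi_{S_iS_i}$ has spectrum in $[0,1]$, rank at most $nu$ and trace at least $\gamma nu$. At least $\gamma nu/2$ of its eigenvalues are therefore at least $\gamma/2$. Since $V\succeq e^tW$, at least $\gamma^2\Lambda/4$ eigenvalues of $V$ are at least $\gamma e^t/2$. This proves (16). ∎
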